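\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\B{\mathbf{B}}
\def\P{\mathbf{P}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\D{\mathbf{D}}
\def\K{\mathbf{K}}
\def\ba{\mathbf{a}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}

\title[A short convergence proof]{A short convergence proof for Lasserre's
scheme in semi-infinite polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre's scheme for the semi-infinite polynomial problem
\[f^*:=\inf_{\x\in\X}\,\{f(\x):\ g(\x,\y)\leq0\ \mbox{ for all }\y\in\Y_\x\}\]
replaces the infinitely many constraints with one constraint
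$\Phi_d(\x)\leq\epsilon$. The polynomial $\Phi_d$ has least integral among the
upper bounds on $\Phi(\x)=\max_{\y\in\Y_\x}g(\x,\y)$ that have a sum of squares
certificate of degree $2d$. We give a short proof of his convergence theorem,
under the same hypotheses, without approximating $\Phi$ in any norm.
If the new constraint cut off all nearly optimal points, then subtracting one
explicit polynomial, independent of $d$, would lower the integral of $\Phi_d$ by a
fixed amount and leave an upper bound on $\Phi$. For large $d$ this is impossible,
because the integrals tend to their infimum. The only result quoted is Putinar's
Positivstellensatz.
\end{abstract}

\maketitle

\section{Introduction}

Let $f$ and $g$ be polynomials, and let $\X\subset\R^n$ and $\Y_\x\subset\R^p$ be
compact basic semi-algebraic sets. This note concerns the problem
\begin{equation}
\label{problem}
\P:\qquad f^*:=\inf_{\x\in\X}\,\{f(\x):\ g(\x,\y)\leq0\ \mbox{ for all }\y\in\Y_\x\}.
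\end{equation}
Its constraints amount to $\Phi(\x)\leq0$, where
$\Phi(\x):=\max\{g(\x,\y):\y\in\Y_\x\}$. The function $\Phi$ is hard to evaluate
and may be discontinuous. Lasserre \cite{lass-sip} proposed to compute polynomials
$\Phi_d\geq\Phi$ by semidefinite programming, and to minimize $f$ on $\X$ subject
to $\Phi_d\leq\epsilon$. His main result \cite[Theorem 3.4]{lass-sip} says that, for
$\epsilon>0$, the best value found up to step $d$ eventually falls below
$f^*+\epsilon$. It also says that with the constraint $\Phi_d\leq0$ this best value
tends to $f^*$, provided that $\P$ has a strictly feasible minimizer.

The proof in \cite{lass-sip} has two stages. The first is the convergence
$\Phi_d\to\Phi$ in $L_1$. It is imported from \cite{lass-param}, where it rests on
measurable selection, duality for linear programs over measures, the
Stone--Weierstrass theorem and Putinar's theorem. The second stage extracts an
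almost uniformly convergent subsequence and finds nearly optimal points outside the
exceptional set.

Similar polynomial bounds were later used for matrix inequalities
\cite{henrion}, for sets defined with quantifiers \cite{lass-quant} and for bilevel
problems \cite{bilevel}. The shortest earlier route to the theorem that we know is
obtained from the proofs of \cite[Theorems 1 and 3]{lass-quant}, and it keeps both
stages. One writes $\Phi$ as a decreasing limit of continuous functions, and applies
the monotone convergence theorem, the Stone--Weierstrass theorem and Putinar's
theorem to get convergence in $L_1$. One then concludes through convergence in measure.

\subsection*{Contribution}
We show that the convergence of $\Phi_d$ to $\Phi$ is not needed. It is enough that
the \emph{numbers} $\int\Phi_d$ converge, which they do because they are monotone and
bounded, and we never identify their limit. We compare $\Phi_d$ with $\Phi_d-b$,
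where $b$ is a multiple of $w^N-1$ for a quadratic $w$. Of the tools listed above,
only Putinar's theorem remains. No function is approximated, no subsequence is
extracted, and only polynomials are integrated. One argument gives both parts of
the theorem.

The two devices that we use are classical. Contradicting extremality with a small
bump is the basic step of Perron's method; see e.g. \cite[\S4]{cil}. Powers of a
quadratic as peaked polynomials go back at least to Landau \cite{landau}, and peaked
polynomials serve in \cite{slot} to analyze a different sum of squares hierarchy.
What we believe to be new is their use to bypass the $L_1$ theorem.

\section{Notation, definitions and preliminary results}

We write $\R[\x]$ for the real polynomials in $\x=(x_1,\ldots,x_n)$, $\R[\x]_k$ for
those of degree at most $k$, and $\Vert\cdot\Vert$ for the Euclidean norm.
As in \cite{lass-sip}, $\B:=[-1,1]^n$ and $\mu$ is the uniform probability measure
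on $\B$. All integrals are over $\B$.

Given polynomials $q_1,\ldots,q_s$ in variables $\z$, put $q_0:=1$ and
\[\D:=\{\z:\ q_j(\z)\geq0,\ j=1,\ldots,s\}.\]
Let $Q_d$ be the set of polynomials $\sum_{j=0}^s\sigma_jq_j$ in which each
$\sigma_j$ is a sum of squares and $\deg(\sigma_jq_j)\leq2d$. The sets $Q_d$
increase with $d$, and their elements are nonnegative on $\D$.

\begin{defn}[Archimedean property]
The family $(q_j)$ is \emph{Archimedean} if $M-\Vert\z\Vert^2\in Q_d$ for some $M$
and $d$. The set $\D$ is then compact.
\end{defn}

\begin{theorem}[Putinar \cite{putinar}]
\label{th-putinar}
If $(q_j)$ is Archimedean, then every polynomial that is strictly positive on $\D$
belongs to $Q_d$ for some $d$.
\end{theorem}

\section{Main result}

The setting is that of \cite[\S3]{lass-sip}. Let $\X\subset\B$ be a compact basic
semi-algebraic set, $f\in\R[\x]$ and $g,h_1,\ldots,h_m\in\R[\x,\y]$. Put
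\begin{align*}
\Y_\x&:=\{\y\in\R^p:\ h_j(\x,\y)\geq0,\ j=1,\ldots,m\},\\
\K&:=\{(\x,\y):\ \x\in\B,\ \y\in\Y_\x\}.
\end{align*}
From now on $Q_d\subset\R[\x,\y]$ refers to the family
$h_1,\ldots,h_m,1-x_1^2,\ldots,1-x_n^2$, which defines $\K$. We assume throughout
that this family is Archimedean, that $\Y_\x\neq\emptyset$ for every $\x\in\B$, and
that $\P$ is feasible. Thus $\K$ is compact, $f^*$ is finite, and for each $\x\in\B$
the maximum defining $\Phi(\x)$ is attained and is at least $\min_\K g$.

We begin with the polynomial that will be subtracted.

\begin{lemma}
\label{bump}
Let $U\subset\B$ be a nonempty open subset of $\R^n$ and let $\delta>0$. Then some
$b\in\R[\x]$ satisfies
\[b<\delta\ \mbox{ on }U,\qquad b<0\ \mbox{ on }\B\setminus U,\qquad \int b\,d\mu>0.\]
\end{lemma}

\begin{proof}
Take a closed ball in $U$, with center $\ba$ and radius $r>0$, and put
\[w(\x):=1+\frac{r^2-\Vert\x-\ba\Vert^2}{4n}.\]
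On $\B$ we have $\Vert\x-\ba\Vert^2\leq4n$, hence $0<w\leq w(\ba)$. On
$\B\setminus U$ we have $w<1$. On the concentric ball of radius $r/2$, $w$ exceeds a
constant larger than $1$, so $\int w^Nd\mu>1$ for some large integer $N$.
Take $b:=\delta\,(w^N-1)/w(\ba)^N$.
\end{proof}

\subsection{The upper bounds $\Phi_d$}

The semidefinite program \cite[(3.7)]{lass-sip} is
\begin{equation}
\label{sdp}
\rho_d:=\inf\Big\{\int q\,d\mu:\ q\in\R[\x]_{2d},\ q-g\in Q_d\Big\}.
\end{equation}
A feasible $q$ satisfies $q\geq g$ on $\K$, that is, $q\geq\Phi$ on $\B$.
Conversely, by Theorem \ref{th-putinar}, a polynomial $q$ with $q>\Phi$ on $\B$ (a
large constant, for instance) is feasible for all large $d$. Hence the nonincreasing
sequence $(\rho_d)$ is eventually finite and is bounded below by $\min_\K g$. It has a
finite limit $\rho$, and
\begin{equation}
\label{lower}
\int q\,d\mu\ \geq\ \rho\qquad\mbox{for every $q\in\R[\x]$ with $q>\Phi$ on $\B$.}
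\end{equation}
Let $\Phi_d$ be an optimal solution of (\ref{sdp}), as in \cite{lass-sip}, or more
generally a feasible solution with value at most $\rho_d+1/d$. Then
\begin{equation}
\label{limit}
\Phi_d\geq\Phi\ \mbox{ on }\B,\qquad \lim_{d\to\infty}\int\Phi_d\,d\mu=\rho.
\end{equation}

\subsection{Convergence of the scheme}

For $\epsilon\geq0$, step $d$ of the scheme solves
\begin{equation}
\label{surrogate}
\P^\epsilon_d:\qquad f^\epsilon_d:=\min_{\x\in\X}\,\{f(\x):\ \Phi_d(\x)\leq\epsilon\}.
\end{equation}
We set $f^\epsilon_d:=+\infty$ if (\ref{sdp}) or (\ref{surrogate}) is infeasible.
Otherwise the minimum is attained, by compactness.

\begin{theorem}
\label{main}
Let $\X$ be the closure of an open set, and let $\eta>0$.

{\rm (a)} If $\epsilon>0$, then $f^\epsilon_d<f^*+\eta$ for all large $d$.

{\rm (b)} If $\P$ has a minimizer $\x^*$ with $\Phi(\x^*)<0$, then
$f^*\leq f^0_d<f^*+\eta$ for all large $d$.
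\end{theorem}

\begin{proof}
Since $\Phi_d\geq\Phi$, we have $f^0_d\geq f^*$ for every $d$. It remains to prove
the upper bounds. In case (a) let $\bar\x$ be a feasible point of $\P$ with
$f(\bar\x)<f^*+\eta$. In case (b) put $\epsilon:=0$ and $\bar\x:=\x^*$. In both cases
$\Phi(\bar\x)<\epsilon-\delta$ for some $\delta>0$. Define
\[U:=\{\x\in{\rm int}\,\X:\ f(\x)<f^*+\eta,\ \ \Phi(\x)<\epsilon-\delta\}.\]
The set $\{\x\in\B:\Phi(\x)\geq\epsilon-\delta\}$ is closed, being the projection of
the compact set $\K\cap\{g\geq\epsilon-\delta\}$. So $U$ is the intersection of
${\rm int}\,\X$ with an open neighborhood of $\bar\x$. It is therefore open, and it is
nonempty because ${\rm int}\,\X$ is dense in $\X$. Let $b$ be given by
Lemma \ref{bump}; it does not depend on $d$.

Suppose that $\Phi_d>\epsilon$ everywhere on $U$. Then
\[\Phi_d-b>\epsilon-\delta>\Phi\ \mbox{ on }U,\qquad
\Phi_d-b>\Phi_d\geq\Phi\ \mbox{ on }\B\setminus U,\]
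and (\ref{lower}), applied to $q=\Phi_d-b$, gives
\[\int\Phi_d\,d\mu\ \geq\ \rho+\int b\,d\mu.\]
As $\int b\,d\mu>0$, by (\ref{limit}) this holds for only finitely many $d$.
So for all large $d$ some $\x\in U$ satisfies $\Phi_d(\x)\leq\epsilon$, and then
$f^\epsilon_d\leq f(\x)<f^*+\eta$.
\end{proof}

Lasserre states his result for the best value found up to step $d$.

\begin{corollary}[{\cite[Theorem 3.4]{lass-sip}}]
Let $\X$ be the closure of an open set. For $\epsilon\geq0$ put
$\tilde f^\epsilon_d:=\min_{\ell\leq d}f^\epsilon_\ell$. When finite, this is the
value of $f$ at any minimizer of $\P^\epsilon_{\ell(d)}$, for some $\ell(d)\leq d$.
For every $\epsilon>0$ and all large $d$:

{\rm (a)} $\tilde f^\epsilon_d<f^*+\epsilon$;

{\rm (b)} $f^*\leq\tilde f^0_d<f^*+\epsilon$, provided that $\P$ has a minimizer
$\x^*$ with $\Phi(\x^*)<0$.
\end{corollary}

\begin{proof}
Take $\eta=\epsilon$ in Theorem \ref{main}, and use
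$\tilde f^\epsilon_d\leq f^\epsilon_d$ and $f^*\leq\tilde f^0_d\leq f^0_d$.
\end{proof}

\subsection{Remarks}

(i) The statement in \cite{lass-sip} opens with $\epsilon\geq0$, which serves to define
$\P^0_d$. The tolerance $\epsilon$ in the inequality of (b) must of course be
positive. The proof there takes the reference point in ${\rm int}\,\X$, which is not
always possible: for $\X=[0,1]$ and $g=x$ the only feasible point is $0$. Above,
$\bar\x$ may lie on the boundary.

(ii) Theorem \ref{main} is slightly stronger than the original, since it needs no
running minimum and does not tie $\eta$ to $\epsilon$. These refinements can also be
deduced from the $L_1$ theorem of \cite{lass-param}, which we neither use nor reprove.

(iii) Putinar's theorem serves only to turn the inequality $q>\Phi$ into a
certificate. If the constraint $q-g\in Q_d$ in (\ref{sdp}) is replaced with $q\geq g$
on $\K$, the same proof works and quotes nothing. For (\ref{sdp}) itself, any proof
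of Theorem \ref{main} has to use or reprove Putinar's theorem. Indeed, let
$(h_j)\subset\R[\y]$ be Archimedean, and let $u\in\R[\y]$ be strictly positive on the
nonempty set that they define. With $\X=\B$, $f=0$ and $g=-u$, part (b) provides $d$
and $\x\in\B$ with $\Phi_d(\x)\leq0$. Fixing this $\x$ in the certificate of
$\Phi_d+u\in Q_d$, and adding the constant $-\Phi_d(\x)\geq0$, gives Putinar's
representation of $u$.

\section{Conclusion}

Lasserre's scheme converges because an upper bound on $\Phi$ with nearly minimal
integral cannot stay a fixed distance above $\Phi$ on a fixed open set: a bump could
then be removed from it. The proof uses the hierarchy only through (\ref{lower}) and
(\ref{limit}). It therefore applies to any increasing family of nonnegativity
certificates on $\K$ that eventually covers each strictly positive polynomial. It also
applies when $\B$ is a simplex or an ellipsoid, with $4n$ replaced by the squared
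diameter of $\B$ in Lemma \ref{bump}. Like the original proof, it gives no rate of
convergence.

\begin{thebibliography}{9}

\bibitem{cil}
M.G. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second
order partial differential equations, Bull. Amer. Math. Soc. {\bf 27}, 1--67 (1992).

\bibitem{henrion}
D. Henrion, J.B. Lasserre. Inner approximations for polynomial matrix inequalities and
robust stability regions, IEEE Trans. Automat. Control {\bf 57}, 1456--1467 (2012).
arXiv:1104.4905.

\bibitem{bilevel}
V. Jeyakumar, J.B. Lasserre, G. Li, T.S. Pham. Convergent semidefinite programming
relaxations for global bilevel polynomial optimization problems, SIAM J. Optim.
{\bf 26}, 753--780 (2016). arXiv:1506.02099.

\bibitem{landau}
E. Landau. \"Uber die Approximation einer stetigen Funktion durch eine ganze rationale
Funktion, Rend. Circ. Mat. Palermo {\bf 25}, 337--345 (1908).

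\bibitem{lass-param}
J.B. Lasserre. A ``joint+marginal'' approach to parametric polynomial optimization,
SIAM J. Optim. {\bf 20}, 1995--2022 (2010). arXiv:0905.2497.

\bibitem{lass-sip}
J.B. Lasserre. An algorithm for semi-infinite polynomial optimization, TOP {\bf 20},
119--129 (2012). Numbering as in arXiv:1101.4122.

\bibitem{lass-quant}
J.B. Lasserre. Tractable approximations of sets defined with quantifiers,
Math. Program. {\bf 151}, 507--527 (2015). Numbering as in arXiv:1410.7187.

\bibitem{putinar}
M. Putinar. Positive polynomials on compact semi-algebraic sets, Indiana Univ.
Math. J. {\bf 42}, 969--984 (1993).

\bibitem{slot}
L. Slot, M. Laurent. Improved convergence analysis of Lasserre's measure-based upper
bounds for polynomial minimization on compact sets, Math. Program. {\bf 193},
831--871 (2022). arXiv:1905.08142.

\end{thebibliography}

\end{document}
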